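# Stable correlation and feature screening: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo, Li, Liu and Zhu introduced the stable correlation and deduced its sure screening property from an exponential inequality for its estimator. We give a short, self-contained proof of this inequality for random samples from any two random vectors with positive stable variances. The proof bounds an exponential moment at a single frequency, integrates the bound by Jensen's inequality, and observes that the estimator is a cosine. It uses no U-statistic theory and no martingale inequality. The screening bounds follow when the stable variances of the response and the predictors are bounded away from zero. Under this condition we also extend the sure screening bound from signals of order $n^{-\kappa}$ with $\kappa<1/2$ to all $\kappa<1$. The condition is implicit in the original statement, and an example shows that it cannot be omitted as the dimension grows.

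**Keywords** empirical characteristic function, exponential inequality, feature screening, stable correlation

**MSC(2020)** 62H20, 60E15

## 1 Introduction

Marginal screening succeeds when many dependence measures can be estimated accurately at once. For this reason, exponential inequalities are central to the work of Fan and Lv [3] on the Pearson correlation, of Li et al. [7] on the distance correlation [13], and of Balasubramanian et al. [1] on kernel measures. Guo et al. [5] proposed the stable correlation (SC), which requires no moments. Their main theoretical result is an exponential inequality for the sample SC [5, Theorem 2.2], together with the sure screening property that it implies [5, Theorem 3.1].

Several routes to such inequalities are known. Guo et al. [5] split the numerator of the estimator into four U-statistics, applied Hoeffding's inequality for U-statistics [6] to each, and recombined the bounds. They omitted the details for the denominator. Gretton et al. [4] had used U-statistics for the Hilbert-Schmidt independence criterion, of which the squared stable covariance is an instance. Cortes et al. [2] treated the normalized plug-in statistic by combining a perturbation bound, McDiarmid's inequality [9] and a bias estimate. Liu et al. [8] worked with the concentration of empirical cross-covariance operators. Each route rests on a concentration theorem for nonlinear functions of the sample.

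In this paper, we show that no such theorem is needed for the SC. The proof consists of two observations.

- The weight that defines the stable covariance is a probability measure on frequencies. An exponential moment bound at each fixed frequency therefore passes to the whole statistic by Jensen's inequality. At a fixed frequency, only ordinary sample means occur.
- The estimator in [5] is exactly the cosine of the angle between two matrices. This disposes of its three constituent terms together, and it controls the ratio without any lower bound on the random denominator.

The ingredients have precedents. Jensen's inequality is the device that Hoeffding [6] applied to an average over permutations. Shen et al. [10] used Fourier features to reduce V-statistics of dependent data to scalar sums, through a finite approximation of the kernel and a covering argument. We need neither of those steps. The Gaussian linearization of a square is standard (see [14, Chapter 2]). Our matrix identity is analogous to the U-centering of Székely and Rizzo [12], and it contains a trace correction of the kind used by Srivastava [11]. Boundedness of a cosine is also used to handle the ratio in [2]. Our contribution is the resulting short proof for the exact estimator of [5].

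Section 2 states the inequality and a refinement. Section 3 gives the consequences for screening, under a uniform lower bound on the stable variances. Section 4 shows why such a bound is needed, and Section 5 concludes. Appendix A contains all the proofs.

## 2 The stable correlation

Fix $a\in(0,2]$, and let $\mu_d$ be the spherical stable law on $\mathbb R^d$, that is, the probability measure with characteristic function $\mathrm e^{-\|x\|^a}$. Let $V$ and $W$ be random vectors of dimensions $d_V$ and $d_W$, with joint characteristic function $\phi(t,s)$. Put $\mu=\mu_{d_V}\otimes\mu_{d_W}$ and
$$D(t,s)=\phi(t,s)-\phi(t,0)\phi(0,s).$$
With $\|\cdot\|_\mu$ denoting the norm of $L^2(\mu)$, the quantities defined in [5] are
$$Scov(V,W)=\|D\|_\mu,\qquad Svar(V)=Scov(V,V),\qquad \rho:=SC^2(V,W)=\frac{Scov^2(V,W)}{Svar(V)\,Svar(W)}.$$

Let $(v_i,w_i)$, $1\leqslant i\leqslant n$, be independent copies of $(V,W)$, where $n\geqslant3$. Write $A_{ij}=\mathrm e^{-\|v_i-v_j\|^a}$ and $B_{ij}=\mathrm e^{-\|w_i-w_j\|^a}$, and let $\alpha$ and $\beta$ be the means of the off-diagonal entries of $A$ and $B$. The estimators in [5] are
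$$\widehat{Scov^2}(V,W)=\frac{\sum_{i\ne j}A_{ij}B_{ij}}{n(n-1)}+\alpha\beta-\frac{2\sum_{i,j,l\ \mathrm{distinct}}A_{ij}B_{il}}{n(n-1)(n-2)}\tag{2.1}$$
and
$$\hat\rho:=\widehat{SC^2}(V,W)=\frac{\widehat{Scov^2}(V,W)}{\sqrt{\widehat{Scov^2}(V,V)\,\widehat{Scov^2}(W,W)}}.$$
Lemma A.2 shows that both factors under the root are nonnegative. We set $\hat\rho=0$ if either vanishes.

**Theorem 2.1.** *Suppose that $\min\{Svar(V),Svar(W)\}\geqslant\sigma>0$. Then, for all $n\geqslant3$ and $\epsilon>0$,*
$$\Pr(|\hat\rho-\rho|\geqslant\epsilon)\leqslant8\exp\{-\sigma^4n\epsilon^2/1296\}.$$

Since $\rho$ is defined only when both stable variances are positive, this is [5, Theorem 2.2] in full, with explicit constants. A few more lines give a bound that improves when $\rho$ is small.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, for all $n\geqslant3$ and $\epsilon>0$,*
$$\Pr(|\hat\rho-\rho|\geqslant\epsilon)\leqslant8\exp\Big\{-\frac{\sigma^2n\epsilon^2}{900(\rho+\epsilon)}\Big\}.$$

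Xiong et al. [15] obtained a variance bound with a similar dependence on the signal for the centered kernel distance.

## 3 Robust feature screening

Consider a random sample of size $n\geqslant3$ from a response vector $Y$ and predictors $X_1,\ldots,X_p$. Let $\mathcal A$ be the index set of the active predictors, those on which the conditional law of $Y$ depends, and let $s_n=|\mathcal A|$. Put $\omega_k=SC^2(X_k,Y)$ and $\hat\omega_k=\widehat{SC^2}(X_k,Y)$. For constants $c>0$ and $\kappa\geqslant0$, the procedure of [5] selects
$$\hat{\mathcal A}=\{k:\hat\omega_k\geqslant cn^{-\kappa}\}.$$
We use two conditions.

(C0) $Svar(Y)\geqslant\sigma$ and $\min_{k\leqslant p}Svar(X_k)\geqslant\sigma$ for a constant $\sigma>0$.

(C1) $\min_{k\in\mathcal A}\omega_k\geqslant2cn^{-\kappa}$.

Condition (C1) is the signal condition of [5]. Condition (C0) is automatic for a fixed law of $(X_1,\ldots,X_p,Y)$ under which the $\omega_k$ are defined. When $p$ grows, it makes the constant in Theorem 2.1 uniform in $k$. The proof of [5, Theorem 3.1] uses this uniformity without stating a condition for it, and Section 4 shows that it can fail.

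**Theorem 3.1.** *Assume* (C0), *let $0\leqslant\kappa<1/2$, and put $C=c^2\sigma^4/1296$. Then*
$$\Pr\Big(\max_{k\leqslant p}|\hat\omega_k-\omega_k|\geqslant cn^{-\kappa}\Big)\leqslant8p\exp\{-Cn^{1-2\kappa}\}.\tag{3.1}$$
*If* (C1) *also holds, then*
$$\Pr(\mathcal A\subseteq\hat{\mathcal A})\geqslant1-8s_n\exp\{-Cn^{1-2\kappa}\}.\tag{3.2}$$

These are the two conclusions of [5, Theorem 3.1]. Theorem 2.2 allows weaker signals.

**Theorem 3.2.** *Assume* (C0) *and* (C1) *with $0\leqslant\kappa<1$, and put $C'=c\sigma^2/3600$. Then*
$$\Pr(\mathcal A\subseteq\hat{\mathcal A})\geqslant1-8s_n\exp\{-C'n^{1-\kappa}\}.$$
*Moreover, with probability at least $1-8p\exp\{-C'n^{1-\kappa}\}$, every selected index satisfies $\omega_k>cn^{-\kappa}/2$.*

Both events thus have probability tending to one when $\ln p=o(n^{1-\kappa})$.

## 4 An example

Condition (C0) cannot be deleted from Theorem 3.1, even for bounded variables and a fixed response.

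**Proposition 4.1.** *There are bounded random variables $Y,X_1,X_2,\ldots$, all with positive stable variances, such that, for $p=n$,*
$$\Pr\Big(\max_{k\leqslant p}|\hat\omega_k-\omega_k|\geqslant3/4\Big)\geqslant1-n^{-1}-2^{1-n}.$$

The predictors in the construction owe most of their variation to events too rare to appear in the sample. Rare events also defeat (3.2) if the law may change with $n$. If $X_1=Y$ is Bernoulli with mean $n^{-2}$, then $\omega_1=1$. With probability at least $1-n^{-1}$, however, the sample is constant and $X_1$ is not selected.

## 5 Conclusion

The exponential inequality for the sample SC follows from Hoeffding's lemma for a bounded scalar variable, Jensen's inequality and a matrix identity. Under (C0), it gives the screening theorem of [5], and the same argument gives the sharper Theorem 3.2. The proof relies on the Fourier representation of the kernel, whereas the method of [2] applies to general bounded kernels. We have not optimized the constants.

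## Appendix A

### A.1 The main result

Let $\phi_n$ and $D_n$ denote $\phi$ and $D$ for the empirical law of the sample. Both $D$ and $D_n$ are covariances of variables of modulus one, so $|D|\leqslant1$ and $|D_n|\leqslant1$.

**Lemma A.1.** $\mathrm E\exp\{n\|D_n-D\|_\mu^2/36\}\leqslant2$.

*Proof.* A real random variable with $|\xi|\leqslant b$ satisfies $\mathrm E\,\mathrm e^{\xi-\mathrm E\xi}\leqslant\mathrm e^{b^2/2}$. This is Hoeffding's lemma: the function $\lambda\mapsto\ln\mathrm E\,\mathrm e^{\lambda(\xi-\mathrm E\xi)}$ vanishes with its derivative at $0$, and its second derivative is the variance of $\xi$ under a tilted law, hence at most $b^2$.

Fix $(t,s)$ and regard $z=z(t,s)=\sqrt n\{\phi_n(t,s)-\phi(t,s)\}$ as a point of $\mathbb R^2$. It is $n^{-1/2}$ times a centered sum of $n$ independent unit vectors, so $\mathrm E\,\mathrm e^{g^{\mathrm T}z}\leqslant\mathrm e^{|g|^2/2}$ for every $g\in\mathbb R^2$. Averaging over $g\sim N(0,I_2/2)$ gives $\mathrm E\,\mathrm e^{|z|^2/4}\leqslant2$.

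Characteristic functions are bounded by one, so
$$\sqrt n\,|D_n(t,s)-D(t,s)|\leqslant|z(t,s)|+|z(t,0)|+|z(0,s)|.$$
Convexity of $\mathrm e^{x^2/4}$ now gives $\mathrm E\,\mathrm e^{n|D_n-D|^2/36}\leqslant2$ at every $(t,s)$. Since $\mu$ is a probability measure, Jensen's inequality yields
$$\mathrm E\,\mathrm e^{n\|D_n-D\|_\mu^2/36}\leqslant\int\mathrm E\,\mathrm e^{n|D_n-D|^2/36}\,d\mu\leqslant2.\qquad\square$$

Let $M$ and $N$ have zero diagonals and off-diagonal entries $A_{ij}-\alpha$ and $B_{ij}-\beta$. With $H=I-\mathbf 1\mathbf 1^{\mathrm T}/n$ and the Frobenius inner product, put
$$G(V,W)=n^{-2}\langle HMH,HNH\rangle.$$

**Lemma A.2.** *We have*
$$\widehat{Scov^2}(V,W)=\frac{n^2\,G(V,W)}{(n-1)(n-2)}\qquad\text{and}\qquad\big|G(V,W)-\|D_n\|_\mu^2\big|\leqslant\frac1n.$$

*Proof.* Substitute $A_{ij}=M_{ij}+\alpha$ and $B_{ij}=N_{ij}+\beta$ in (2.1). The terms $\alpha\beta$ cancel, and the linear terms vanish because the entries of $M$, and those of $N$, sum to zero. What remains is
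$$\frac{\operatorname{tr}(MN)}{n(n-1)}-2\,\frac{\mathbf 1^{\mathrm T}MN\mathbf 1-\operatorname{tr}(MN)}{n(n-1)(n-2)}=\frac{\operatorname{tr}(MN)-\frac2n\mathbf 1^{\mathrm T}MN\mathbf 1}{(n-1)(n-2)}=\frac{\operatorname{tr}(HMHN)}{(n-1)(n-2)}.$$
This is the first claim.

Next, $nD_n(t,s)=\sum_{j,l}H_{jl}\mathrm e^{\mathrm it^{\mathrm T}v_j}\mathrm e^{\mathrm is^{\mathrm T}w_l}$. Integrating the squared modulus gives $n^2\|D_n\|_\mu^2=\langle HAH,HBH\rangle$. Now $HAH=HMH+(1-\alpha)H$ and $\langle HMH,H\rangle=\operatorname{tr}(HM)=0$, and likewise for $B$. Hence
$$n^2\|D_n\|_\mu^2=n^2G(V,W)+(n-1)(1-\alpha)(1-\beta).$$
The second claim follows because $\alpha,\beta\in[0,1]$. $\square$

*Proof of Theorem 2.1.* Let $R$ be the largest of $n^{-1/2}$ and the three values of $\|D_n-D\|_\mu$ for the pairs $(V,W)$, $(V,V)$ and $(W,W)$. Lemma A.1 gives $\mathrm E\,\mathrm e^{nR^2/36}\leqslant6+\mathrm e^{1/36}<8$, so
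$$\Pr(R\geqslant r)\leqslant8\mathrm e^{-nr^2/36}\quad\text{for all }r>0.\tag{A.1}$$
By Lemma A.2, each of the three pairs satisfies
$$|G-Scov^2|\leqslant(\|D_n\|_\mu+\|D\|_\mu)R+n^{-1}\leqslant3R.\tag{A.2}$$

Put $\tau=Svar(V)Svar(W)$ and $h=\sqrt{G(V,V)G(W,W)}/\tau$. Lemma A.2 and the Cauchy-Schwarz inequality give $|\hat\rho|\leqslant1$ and $G(V,W)/\tau=\hat\rho h$, also when $h=0$. Therefore
$$\hat\rho-\rho=\hat\rho\,(1-h)+\frac{G(V,W)-Scov^2(V,W)}{\tau}.\tag{A.3}$$
The number $h$ is the geometric mean of $G(V,V)/Svar^2(V)$ and $G(W,W)/Svar^2(W)$. By (A.2), both are within $3R/\sigma^2$ of $1$, and hence so is $h$. Thus (A.2) and (A.3) give $|\hat\rho-\rho|\leqslant6R/\sigma^2$. Apply (A.1) with $r=\sigma^2\epsilon/6$. $\square$

*Proof of Theorem 3.1.* Theorem 2.1 with $\epsilon=cn^{-\kappa}$, summed over $k\leqslant p$, gives (3.1). Under (C1), an active index can be missed only if $|\hat\omega_k-\omega_k|\geqslant cn^{-\kappa}$. Summing over $k\in\mathcal A$ gives (3.2). $\square$

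### A.2 The refinements and the example

*Proof of Theorem 2.2.* Since $\|D_n\|_\mu\leqslant\|D\|_\mu+R$ and $n^{-1}\leqslant R^2$, the first bound in (A.2) is at most $2R\cdot Scov+2R^2$. Put $u=R/\sigma$ and $x=|\hat\rho-\rho|$. Then $|1-h|\leqslant2u+2u^2$, and the last term of (A.3) has modulus at most $2u\sqrt\rho+2u^2$. Because $|\hat\rho|\leqslant\min\{1,\rho+x\}\leqslant\sqrt{\rho+x}$, we obtain
$$x\leqslant4u\sqrt{\rho+x}+4u^2.$$
For $x>0$ this forces $u\geqslant x/(5\sqrt{\rho+x})$, since otherwise the right side is less than $4x/5+4x/25<x$. The function $x/\sqrt{\rho+x}$ is increasing, so $x\geqslant\epsilon$ implies $R\geqslant\sigma\epsilon/(5\sqrt{\rho+\epsilon})$. Apply (A.1). $\square$

*Proof of Theorem 3.2.* Put $\delta=cn^{-\kappa}$. If an active index $k$ is missed, then $|\hat\omega_k-\omega_k|\geqslant\omega_k/2$. For $\epsilon=\omega_k/2$ we have $\epsilon^2/(\omega_k+\epsilon)=\omega_k/6\geqslant\delta/3$.

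If an index with $\omega_k\leqslant\delta/2$ is selected, then $|\hat\omega_k-\omega_k|\geqslant\delta/2$. For $\epsilon=\delta/2$ we have $\epsilon^2/(\omega_k+\epsilon)\geqslant\delta/4$.

By Theorem 2.2, each of these errors has probability at most $8\exp\{-\sigma^2n\delta/3600\}$. Sum over the relevant indices. $\square$

*Proof of Proposition 4.1.* Let $Y,\xi_1,\xi_2,\ldots$ be independent Bernoulli variables, with $\mathrm EY=1/2$ and $\mathrm E\xi_k=(k+1)^{-2}$. For a Bernoulli variable $\xi$ with mean $\eta$, the pair $(\xi,\xi)$ has $D(t,s)=\eta(1-\eta)(\mathrm e^{\mathrm it}-1)(\mathrm e^{\mathrm is}-1)$. Hence $Svar(\xi)=2(1-\mathrm e^{-1})\eta(1-\eta)$, which is positive for $0<\eta<1$.

Set $X_k=\xi_k+\delta_kY$. As $\delta_k\to0$, dominated convergence gives $Scov(X_k,Y)\to0$ and $Svar(X_k)\to Svar(\xi_k)>0$. Fix $\delta_k\in(0,1)$ so small that $Svar(X_k)>0$ and $\omega_k\leqslant1/4$.

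With probability at least $1-n^{-1}-2^{1-n}$, all $n$ observations of $\xi_n$ are zero and those of $Y$ are not all equal. On this event, the matrix $M$ for $X_n$ is a positive multiple of the matrix $N$ for $Y$. Also $N\ne0$, because the $n\geqslant3$ observations of $Y$ include both an equal pair and an unequal pair.

If $HNH$ were zero, then $N$ would have the form $b\mathbf 1^{\mathrm T}+\mathbf 1b^{\mathrm T}$ for some vector $b$, and its zero diagonal would force $N=0$. Thus $HNH\neq0$, and Lemma A.2 gives $\hat\omega_n=1$. It follows that $|\hat\omega_n-\omega_n|\geqslant3/4$. $\square$
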